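# Uniqueness of Optimal Processes in Economic Growth Models with Nonconcave Production

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric finite horizon optimal economic growth problem is studied for a utility function with constant relative risk aversion $\theta\ge 0$. The production function is smooth and increasing, with bounded elasticity and at most linear growth, but it need not be concave. For $\theta\le 2$, one explicit pointwise inequality is shown to characterize the production functions for which, at all values of the parameters, every local solution is global. For $0<\theta\le2$, it also characterizes uniqueness of the local solution. For $\theta>2$ both statements hold if the elasticity is nonincreasing wherever it exceeds 2, and this proviso cannot be omitted. The inequality amounts to concavity when $\theta\le1$, while it admits S-shaped production functions when $\theta>1$.

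## 1. Introduction

The optimal economic growth problem, which goes back to Ramsey [13] and Cass [5], asks how output should be divided between consumption and saving. Arrow and Kurz [3] studied it under the requirement that saving be nonnegative. On a finite horizon, the existence of solutions was established by Huong [8].

Huong, Yao and Yen [11, Theorem 4.12] considered the production function $\phi(k)=Ak$ and a linear utility function. Let $\sigma$ be the growth rate of the labor force and $\lambda$ the discount rate. They proved that, if $A<\sigma+\lambda$, the problem has exactly one $W^{1,1}$ local solution, that this solution is global, and that it prescribes zero saving. The cases $A>\sigma+\lambda$ and $A=\sigma+\lambda$ were treated in [9] and [10], and power utility functions in [12]. In all these papers the production function is linear. For concave production functions, the global optimality of local solutions follows from classical sufficient conditions.

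Without concavity, several optimal paths may start from one capital stock. This is well known for infinite horizon models; see Skiba [14], Dechert and Nishimura [6], and Askenazy and Le Van [4]. The relation between such indifference points and the type of the unstable steady state is discussed in [7, 15]. Akao, Kamihigashi and Nishimura [1, 2] studied the critical capital stock, and showed that a steady state in the convex range of the production function can be optimal. We know of no earlier description of the production functions for which the uniqueness conclusion of [11] survives.

The present paper gives such a description. Let $\phi$ be a positive $C^2$ function with $\phi'>0$, at most linear growth, and bounded elasticity $\alpha(k)=k\phi'(k)/\phi(k)$. Let the utility function have constant relative risk aversion $\theta\ge0$. The decisive condition is

$$
\frac{k^2\phi''(k)}{\phi(k)}\le\theta\,\Psi(\alpha(k))\quad\forall k>0,
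\qquad
\Psi(a):=\begin{cases}0,&a\le1,\\ a-1,&1\le a\le2,\\ a^2/4,&a\ge2.\end{cases}
\tag{C}
$$

If (C) fails, then some parameters give a local solution that is not global, and some give two global solutions. If (C) holds, then at all parameters every local solution is global, and it is unique when $\theta>0$. For $\theta>2$ the latter assertion requires in addition that $\alpha'\le0$ wherever $\alpha>2$; an example shows that it is false otherwise.

For instance, take $\theta>0$ and the S-shaped function $\phi(k)=Ak^a/(1+Bk^a)$ with $a>1$. The local solution is unique at all parameters exactly when $\theta\ge a$ (if $a\le2$) or $\theta\ge4-4/a$ (if $a\ge2$). Without assuming (C), we also determine when zero saving is the only local solution for every initial stock and horizon. This part contains [11, Theorem 4.12] and the main result of [10].

Section 2 describes the model, and Section 3 gives the maximum principle in the form needed here. In Section 4 the main theorem is obtained from eight lemmas.

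## 2. Economic growth models

Throughout the paper, the per capita production function satisfies the following assumption.

**(A)** The function $\phi:(0,\infty)\to(0,\infty)$ is of class $C^2$, and there are constants $C_0,\bar\alpha$ such that $\phi(k)\le C_0(1+k)$ and $0<\alpha(k)\le\bar\alpha$ for all $k>0$.

We put $\phi(0):=\phi(0+)$ and

$$\kappa(k):=k^2\phi''(k)/\phi(k)=k\alpha'(k)+\alpha(k)(\alpha(k)-1).$$

For a fixed $\theta\ge0$, the utility function is $\omega(c)=c^{1-\theta}/(1-\theta)$ if $\theta\ne1$, and $\omega(c)=\ln c$ if $\theta=1$. For $\theta\ge1$ we set $\omega(0)=-\infty$. Up to a positive factor, the function $c^\beta$ of [11] corresponds to $\theta=1-\beta$.

A shift of time only multiplies the objective by a constant, so the initial time is taken to be $0$. The *data* of the problem are $\sigma>0$, $\lambda\ge0$, $k_0>0$ and $T>0$. Problem (GP) is to maximize

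$$I(k,s)=\int_0^T\omega\big((1-s(t))\phi(k(t))\big)e^{-\lambda t}\,dt$$

over $k\in W^{1,1}([0,T];\mathbb R)$ and measurable functions $s$ satisfying

$$\dot k=s\phi(k)-\sigma k\ \text{ a.e.},\qquad k(0)=k_0,\qquad s(t)\in[0,1]\ \text{ a.e.},\qquad k(t)\ge0 .$$

We write $f(k):=\phi(k)-\sigma k$, so that consumption is $c=(1-s)\phi(k)=f(k)-\dot k$. Each control determines one trajectory, and

$$k_0e^{-\sigma t}\le k(t)\le(1+k_0)e^{C_0t}.\tag{2.1}$$

Conversely, the trajectory determines the control almost everywhere. The value $I(k,s)$ is finite exactly when $\omega(1-s)$ is integrable. In that case $(1-s)^{1-\theta}$ is integrable too.

**Definition 2.1.** A feasible process $(\bar k,\bar s)$ with finite value is a *local solution* if there is $\delta>0$ such that $I(k,s)\le I(\bar k,\bar s)$ for all feasible processes with $\|k-\bar k\|_{W^{1,1}}\le\delta$. It is a *global solution* if the inequality holds for all feasible processes.

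In [11] the accumulated utility is treated as a second state variable. For $\theta<1$ this gives the same notion, because convergence of $k$ in $W^{1,1}$ implies convergence of $\omega(c)$ in $L^1$.

Let $V$ be the optimal value and $S$ the set of trajectories of global solutions. The next lemma is standard. For $\theta<1$, its existence statement is contained in [8, Theorem 3.1].

**Lemma 2.2.** *Fix $\sigma$ and $T$. Let $k_n$ be feasible trajectories for parameters $(k_{0,n},\lambda_n)\to(k_0,\lambda)$, where $k_0>0$. Then a subsequence converges uniformly to a trajectory feasible for $(k_0,\lambda)$, whose value is at least the upper limit of the values along that subsequence. If the $k_n$ are optimal, so is the limit. The set $S$ is nonempty and compact in $C([0,T])$.*

*Proof.* By (2.1), the $k_n$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $k_n\to k$ uniformly and $c_n\to c=f(k)-\dot k$ weakly in $L^2$. The inequalities $0\le c\le\phi(k)$ pass to the limit. Since $\omega$ is concave, upper semicontinuous and bounded above on bounded sets, the lemmas of Mazur and Fatou give the assertion about the values.

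For a fixed control with finite value, $I$ is continuous in $(k_0,\lambda)$. Hence limits of optimal trajectories are optimal. Taking constant parameters gives existence and compactness. ∎

After the substitution $t=T\tau$, the same proof allows $T$ to vary as well.

## 3. Maximum principle for the growth problem

For $k>0$ and $q\ge0$, put

$$\mathcal H(k,s,q)=\omega((1-s)\phi(k))+q(s\phi(k)-\sigma k),\qquad H(k,q)=\max_{0\le s\le1}\mathcal H(k,s,q).$$

If $\theta>0$, the maximum is attained only at the consumption $c=\min\{\phi(k),q^{-1/\theta}\}$. If $\theta=0$, it is attained at $s=0$ for $q<1$, at $s=1$ for $q>1$, and at every $s$ for $q=1$. At each maximizer,

$$\mathcal H_k=H_k=\phi'(k)\max\{q,\phi(k)^{-\theta}\}-\sigma q.\tag{3.1}$$

The function $H$ is convex in $q$. For $\theta>0$ it is of class $C^1$, one has $H_q=f(k)-c$, and both partial derivatives are locally Lipschitz.

For a positive continuous function $k$ on $[0,T]$, let $q=q[k]$ be the solution of

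$$\dot q=(\sigma+\lambda)q-\phi'(k)\max\{q,\phi(k)^{-\theta}\},\qquad q(T)=0.\tag{3.2}$$

It depends continuously on $k$ and on the data. It is positive on $[0,T)$, because $e^{-(\sigma+\lambda)t}q(t)$ is strictly decreasing. A feasible process is called an *extremal* if $s(t)$ maximizes $\mathcal H(k(t),\cdot,q[k](t))$ for almost every $t$.

**Lemma 3.1.** *Every local solution is an extremal. Every extremal $(\bar k,\bar s)$, with $q=q[\bar k]$, has the following properties.*

(a) *If $k^x$ is the trajectory of $\bar s$ starting from $x$, then $I(k^x,\bar s)=I(\bar k,\bar s)+q(0)(x-k_0)+o(x-k_0)$.*

(b) *The function $h(t)=H(\bar k(t),q(t))$ satisfies $\dot h=\lambda q\dot{\bar k}$ a.e., and*

$$e^{-\lambda t}h(t)=e^{-\lambda T}\omega(\phi(\bar k(T)))+\lambda\int_t^Te^{-\lambda\tau}\omega(\bar c(\tau))\,d\tau.\tag{3.3}$$

*Proof.* Given a process $(\bar k,\bar s)$ with finite value, let $q$ solve the linear equation $\dot q=\lambda q-\mathcal H_k(\bar k,\bar s,q)$ with $q(T)=0$. Its coefficients are integrable, and $q\ge0$. For any process $(k,s)$ with any initial state, integration by parts gives

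$$
\begin{aligned}
I(k,s)-I(\bar k,\bar s)={}&q(0)(k(0)-k_0)\\
&+\int_0^Te^{-\lambda t}\big[\mathcal H(k,s,q)-\mathcal H(\bar k,\bar s,q)-\mathcal H_k(\bar k,\bar s,q)(k-\bar k)\big]dt .
\end{aligned}\tag{3.4}
$$

Where $s=\bar s$, the bracket is $O\big((1+(1-\bar s)^{1-\theta})|k-\bar k|^2\big)$.

Suppose that $(\bar k,\bar s)$ is a local solution. Replace $\bar s$ on $[\tau,\tau+\varepsilon]$ by a rational constant $v\in[0,1)$. Then $\|k-\bar k\|_{W^{1,1}}=O(\varepsilon)$, and (3.4) yields

$$\int_\tau^{\tau+\varepsilon}e^{-\lambda t}\big[\mathcal H(\bar k,v,q)-\mathcal H(\bar k,\bar s,q)\big]dt\le o(\varepsilon).$$

At Lebesgue points this is the maximum condition. By (3.1), $q=q[\bar k]$, so the process is an extremal.

For any extremal, $q[\bar k]$ solves the linear equation above. Hence (a) follows from (3.4).

For $\theta>0$, the identity $\dot h=\lambda q\dot{\bar k}$ follows from the chain rule. For $\theta=0$, differentiate $h=\phi(\bar k)\max\{q,1\}-\sigma\bar kq$ and use the fact that $\dot q=0$ a.e. on $\{q=1\}$. Since $h=\omega(\bar c)+q\dot{\bar k}$ a.e. and $h(T)=\omega(\phi(\bar k(T)))$, we obtain (3.3). ∎

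## 4. Uniqueness of the optimal processes

Besides (C), we use the condition

$$\alpha'(k)\le0\quad\text{whenever }\alpha(k)>2.\tag{E}$$

Define

$$\alpha^*(\theta)=\begin{cases}1,&0\le\theta\le1,\\ \theta,&1\le\theta\le2,\\ 4/(4-\theta),&2\le\theta<4,\\ +\infty,&\theta\ge4,\end{cases}\qquad\quad \Phi(a)=\theta\Psi(a)-a(a-1).$$

The function $\Phi$ is locally Lipschitz and $\Phi(1)=0$. It is nonnegative for $0\le a\le\alpha^*(\theta)$ and negative for $a>\alpha^*(\theta)$. Condition (C) can be rewritten as

$$k\alpha'(k)\le\Phi(\alpha(k))\quad\forall k>0.\tag{4.1}$$

The first four lemmas deal with the sufficiency of (C).

**Lemma 4.1.** *Under (C), one has $\alpha\le\alpha^*(\theta)$. Moreover, there is $\hat k\in[0,\infty]$ such that $\alpha(k)>1$ for $k<\hat k$, while $\alpha(k)\le1$ and $\phi''(k)\le0$ for $k\ge\hat k$. In particular, (C) implies (E) if $\theta\le2$, and (C) is equivalent to the concavity of $\phi$ if $\theta\le1$.*

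*Proof.* Regard (4.1) as a differential inequality in the variable $\ln k$. If $\alpha(b)>\alpha^*(\theta)$, then $\alpha(k)\in[\alpha(b),\bar\alpha]$ for all $k\le b$. On this compact interval $\Phi$ has a negative maximum. Hence $\alpha(k)\to\infty$ as $k\to0$, contrary to (A).

Comparison with the constant solution $1$ shows that $\alpha(b)\le1$ implies $\alpha\le1$ on $[b,\infty)$. At such points (C) gives $\phi''\le0$. ∎

**Lemma 4.2.** *Let $\theta=0$ and let $\phi$ be concave. Then every extremal is a global solution. The extremal is unique if $\phi'\le\sigma+\lambda$ everywhere, or if the equation $\phi'(k)=\sigma+\lambda$ has at most one root.*

*Proof.* Let $(\bar k,\bar s)$ be an extremal and $q=q[\bar k]$. As $H(\cdot,q)$ is concave, the bracket in (3.4) is nonpositive. So the extremal is a global solution.

If $(k,s)$ is also a global solution, the bracket vanishes a.e. Then $s$ maximizes $\mathcal H(k,\cdot,q)$ and $\phi'(k)=\phi'(\bar k)$. In particular, $s=\bar s$ a.e. on $\{q\ne1\}$.

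If $\phi'\le\sigma+\lambda$, then (3.2) gives $1-q(t)\ge e^{-(\sigma+\lambda)(T-t)}$, so the set $\{q=1\}$ is empty. In the other case, at almost every point of $\{q=1\}$ we have $\dot q=0$. There $\phi'(k)=\phi'(\bar k)=\sigma+\lambda$, and so $k=\bar k$. Therefore $\dot k=\dot{\bar k}$ and $s=\bar s$ a.e. on that set too. ∎

Now let $\theta>0$, and assume (C) and (E). If $\hat k>0$, then $\theta>1$ and $H$ is not concave in $k$. We look for a new state coordinate in which Arrow's concavity condition holds. It will suffice to have concavity on the region $\{H<0\}$, which contains all extremals by (3.3), since $\omega<0$.

If $\hat k=0$, put $\rho\equiv0$. Otherwise put

$$\rho(k)=\begin{cases}\max\{1,\alpha(k)/2\},&k<\hat k,\\ kf'(k)/f(k),&k\ge\hat k,\ f'(k)>0,\\ 0,&k\ge\hat k,\ f'(k)\le0.\end{cases}$$

When $0<\hat k<\infty$, the function $f$ is concave on $[\hat k,\infty)$ and $f(\hat k)=\hat kf'(\hat k)$. Hence $\rho$ is well defined and locally Lipschitz, with one exception: if $f(\hat k)\le0$, it jumps from $1$ to $0$ at $\hat k$. For $p\ge0$, set

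$$\mu(k)=\exp\Big(\theta\int_1^k\frac{\rho(x)}x\,dx\Big),\qquad K(k,p)=H\big(k,p/\mu(k)\big),\qquad \Gamma(k,p)=\mu H_k-\frac{\theta p\rho}{k}H_q,$$

where $H_k$ and $H_q$ are evaluated at $(k,p/\mu(k))$. Apart from the possible jump point, $\Gamma=\mu\,\partial K/\partial k$. Thus $\Gamma$ is the derivative of $K$ in the coordinate $\int dk/\mu(k)$.

**Lemma 4.3.** *Let $p\ge0$ and $0<a<b$. If $\hat k>0$, suppose also that $K(a,p)<0$ and $K(b,p)<0$. Then $\Gamma(a,p)\ge\Gamma(b,p)$.*

*Proof.* If $\hat k=0$, then $\Gamma=H_k$, and the claim follows from (3.1) and the concavity of $\phi$. Let $\hat k>0$, so that $\theta>1$. Put $z=\sigma k/\phi(k)$ and, for $0<u\le1$,

$$\nu=1-u-z,\qquad B(u)=\kappa-\theta\nu k\rho'+\theta\rho(1-u-\alpha+u\rho).$$

We first show that, for almost every $k$,

$$\kappa+\theta\alpha(\rho-\alpha)\le0,\qquad\text{and}\qquad B(u)\le0\ \text{ whenever }\ \theta\nu\le1-z.\tag{4.2}$$

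*Case 1: $k\ge\hat k$ and $\rho=0$.* Both expressions are at most $\kappa$, and $\kappa\le0$.

*Case 2: $k\ge\hat k$ and $f'>0$.* Here $\kappa\le0$, $z<\alpha\le1$, and $\rho=(\alpha-z)/(1-z)\le\alpha$. This gives the first inequality. Since $k\rho'=\rho-\rho^2+\kappa/(1-z)$, we get

$$B(u)=\kappa\Big(1-\frac{\theta\nu}{1-z}\Big)\le0 .$$

*Case 3: $1<\alpha\le2$.* Here $\rho=1$. The two expressions are $\kappa-\theta\alpha(\alpha-1)$ and $\kappa-\theta(\alpha-1)$, and both are nonpositive by (C).

*Case 4: $\alpha>2$.* Here $\theta>2$ by Lemma 4.1, $\rho=\alpha/2$, and $\kappa\le\theta\alpha^2/4$. The first inequality follows, and

$$B(u)=\kappa-\frac{\theta\alpha^2}4-\frac{\theta\nu k\alpha'}2-\frac{\theta(1-u)\alpha(\alpha-2)}4 .$$

If $\nu\le0$, then $B(u)\le0$ by (E). If $\nu>0$, substitute $k\alpha'=\kappa-\alpha(\alpha-1)$. The coefficient of $\kappa$ becomes $1-\theta\nu/2$, which is positive because $\theta\nu\le1$. Using $\kappa\le\theta\alpha^2/4$ and $1-u\ge\nu$, we obtain $B(u)\le\theta\nu\alpha^2(2-\theta)/8\le0$. This proves (4.2).

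Write $q=p/\mu(k)$. On the set where $q\ge\phi^{-\theta}$, we have $c=(\mu/p)^{1/\theta}$, $k\,\partial c/\partial k=\rho c$, and $\Gamma=p\,(f'-\theta\rho(f-c)/k)$. With $u=c/\phi$, so that $\nu=(f-c)/\phi$, differentiation gives

$$\frac{k^2}{p\phi}\,\frac{\partial\Gamma}{\partial k}=B(u)\quad\text{a.e.}$$

The inequality $K<0$ reads $(\theta-1)(f-c)<c$, that is, $\theta\nu<1-z$. So $\partial\Gamma/\partial k\le0$ at almost every point of this set with $K<0$.

On the set where $q<\phi^{-\theta}$, we have $\Gamma=\mu\phi^{-\theta}\phi'+\sigma p(\theta\rho-1)$. Hence

$$\frac{k^2}{\mu\phi^{1-\theta}}\,\frac{\partial\Gamma}{\partial k}=\kappa+\theta\alpha(\rho-\alpha)+w\,\theta zk\rho'\quad\text{a.e.},\qquad w:=q\phi^\theta\in[0,1].$$

The right-hand side is affine in $w$. At $w=0$ it is nonpositive by (4.2). At $w=1$ it equals $B(1)-\theta(\rho-\alpha)^2$, which is nonpositive by (4.2) because $-\theta z\le1-z$.

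If $\rho$ jumps at $\hat k$, then $H_q=f(\hat k)-c<0$ there, so $\Gamma(\cdot,p)$ does not jump upward. Elsewhere $\Gamma(\cdot,p)$ is locally Lipschitz. It is therefore nonincreasing on each component of the open set $\{k:K(k,p)<0\}$.

It remains to consider $a$ and $b$ lying in different components. Then $K(\cdot,p)$ vanishes at the right end of the component of $a$. So $\Gamma(\cdot,p)$ is positive somewhere between $a$ and that end, and monotonicity gives $\Gamma(a,p)>0$. In the same way, $\Gamma(b,p)<0$. ∎

**Lemma 4.4.** *If $\theta>0$ and (C), (E) hold, then (GP) has at most one extremal.*

*Proof.* Let $k_1,k_2$ be extremal trajectories and $q_i=q[k_i]$. Both pairs solve the locally Lipschitz system

$$\dot k=H_q(k,q),\qquad\dot q=\lambda q-H_k(k,q).\tag{4.3}$$

So they coincide if $k_1(T)=k_2(T)$. Suppose that $k_1(T)<k_2(T)$, and let $\tau$ be the last time at which $k_1=k_2$.

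The functions $p_i=\mu(k_i)q_i$ satisfy $\dot p_i=\lambda p_i-\Gamma(k_i,p_i)$ a.e. A jump point of $\rho$ causes no difficulty, since $\dot k_i<0$ there.

Consider a time in $(\tau,T)$ at which $p_2>p_1$. If $\hat k>0$, then $K(k_i,p_i)<0$ by (3.3). Since $K(k_2,\cdot)$ is convex and $K(k_2,0)=\omega(\phi(k_2))<0$, we also have $K(k_2,p_1)<0$. Thus Lemma 4.3 applies in all cases. At almost every such time,

$$\dot p_2-\dot p_1\ge\Gamma(k_1,p_1)-\Gamma(k_2,p_2)\ge\Gamma(k_2,p_1)-\Gamma(k_2,p_2)\ge-L(p_2-p_1),$$

where $L$ is a local Lipschitz constant of $\Gamma$ in $p$. Hence $e^{Lt}(p_2-p_1)_+$ is nondecreasing on $[\tau,T]$. It vanishes at $T$, so $p_2\le p_1$ on $[\tau,T]$.

The velocity $H_q(k,p/\mu(k))$ is nondecreasing in $p$ and locally Lipschitz in $k$. It follows that $\dot k_2-\dot k_1\le L'(k_2-k_1)$ on $[\tau,T]$ for some constant $L'$. Gronwall's lemma gives $k_2(T)\le k_1(T)$, a contradiction. ∎

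We turn to the necessity of (C). In the next four lemmas $\theta\ge0$ is arbitrary, and neither (C) nor (E) is assumed. Put

$$Q:=\{q[k](0):k\in S\}.$$

By Lemma 2.2, $Q$ is nonempty and compact. As a set-valued function of $\lambda$ or of $T$, it is locally bounded and has a closed graph.

We say that $\phi$ has the *interval property* if $Q$ is an interval (possibly a single point) for all data. In that case an intermediate value principle holds. Let $\lambda$, or $T$, run over a segment, and suppose that $Q$ lies below a number $a$ at one end and above $a$ at the other. Then $a\in Q$ at some point of the segment. Indeed, the parameter sets $\{\min Q\le a\}$ and $\{\max Q\ge a\}$ are closed, nonempty and cover the segment, so they meet.

**Lemma 4.5.** *Suppose that for all data the global solution is unique, or that for all data every local solution is global. Then $\phi$ has the interval property.*

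*Proof.* Only the second case needs an argument. Suppose that $\min Q<a<\max Q$ and $a\notin Q$. Then $S$ splits into nonempty compact sets $S_1$ and $S_2$, on which $q[k](0)<a$ and $q[k](0)>a$, respectively. Choose closed neighborhoods $N_i$ of $S_i$ in $C([0,T])$ that consist of positive functions satisfying the same strict inequalities.

For $x$ near $k_0$, maximize $I$ over the feasible trajectories that start at $x$ and lie in $N_i$. Using the control of a member of $S_i$, we see that this set is nonempty and that the supremum is at least $V(k_0)-o(1)$ as $x\to k_0$. By Lemma 2.2 the maximum is attained, and all accumulation points of the maximizers as $x\to k_0$ lie in $S\cap N_i=S_i$.

So, for all $x$ in an open interval around $k_0$, the maximizers are interior points of $N_i$. They are therefore local solutions, hence global ones. For each such $x$, Lemma 3.1(a) gives numbers $q_1<a<q_2$ with

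$$V(x+h)\ge V(x)+q_ih+o(h),\qquad i=1,2.$$

Thus every point of an interval is a strict local minimizer of $x\mapsto V(x)-ax$. This is impossible, because a real function has at most countably many strict local minimizers. ∎

In the next two lemmas we fix $\sigma>0$ and $k_*>0$ such that

$$f'(k_*)>0,\qquad f(k)<f(k_*)\quad\forall k\in[0,k_*).\tag{4.4}$$

Take $k_0=k_*$, and put $c_*=f(k_*)\in(0,\phi(k_*))$, $q_*=c_*^{-\theta}$ and $M=\sup_{k\ge k_*}\phi'(k)$. By (A), $M$ is finite. The definition of $H$ and the concavity of $\omega$ give

$$H(k_*,q)\ge\omega(c_*)\quad\forall q\ge0,\qquad H(k,q_*)\le\omega(c_*)+q_*(f(k)-c_*)\quad\forall k>0.\tag{4.5}$$

**Lemma 4.6.** (a) *If $\lambda=M$, every extremal satisfies $q(0)<q_*$.*

(b) *There is $\lambda_0\in(0,M)$ such that, for $\lambda=\lambda_0$ and all large $T$, every extremal satisfies $q(0)>q_*$.*

*Proof.* (a) In the region $\{k\ge k_*,\ q\ge q_*\}$ we have $\dot q=(\sigma+M-\phi'(k))q>0$. Moreover, $q>q_*$ implies $c<c_*$, that is, $\dot k>f(k)-f(k_*)$. Hence an extremal that starts in this region never leaves it. This is incompatible with $q(T)=0$.

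(b) Otherwise there are extremals with $\lambda_n\to0$, $T_n\to\infty$ and $q_n(0)\le q_*$. We have (2.1) and $0\le q_n(t)\le q_*e^{(\sigma+\lambda_n)t}$. So a subsequence converges locally uniformly on $[0,\infty)$ to a pair $(k,q)$ with $k>0$ and $q\ge0$. This pair satisfies the differential equation in (3.2) with $\lambda=0$. By Lemma 3.1(b) and (4.5), $H(k,q)$ is a constant not smaller than $\omega(c_*)$.

If $q(0)=q_*$, then $\dot q(0)=-f'(k_*)q_*<0$. So in any case $q<q_*$ on a maximal interval $(0,t_1)$ with $0<t_1\le\infty$. On this interval $\dot k=f(k)-c$, where either $c=\phi(k)$, or $\theta>0$ and $c=q^{-1/\theta}>c_*$. In the first case $\omega(c)\ge H(k,q)\ge\omega(c_*)$. Thus $c\ge c_*$, and the inequality is strict for small $t$ because $\phi(k_*)>c_*$. Comparison with the constant solution $k_*$ of $\dot k=f(k)-c_*$ gives $k(t)<k_*$ for every finite $t\in(0,t_1]$.

If $t_1<\infty$, then $q(t_1)=q_*$, and (4.4), (4.5) give $H<\omega(c_*)$ at $t_1$, a contradiction. Hence $t_1=\infty$ and $k$ is decreasing. For $t\ge1$ we get $\dot k\le\max_{[0,k(1)]}f-c_*<0$, which contradicts $k>0$. ∎

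**Lemma 4.7.** *If $\phi$ has the interval property and (4.4) holds, then $4f(k_*)\phi''(k_*)\le\theta f'(k_*)^2$.*

*Proof.* Suppose that the inequality fails.

*Step 1: the constant trajectory can be improved.* Let $\xi(t)=e^{\lambda t/2}\sin(\pi t/\ell)$ on $[0,\ell]$ and $\xi(t)=0$ for $t>\ell$. For $T\ge\ell$ and small $|\varepsilon|$, the trajectory $k_*+\varepsilon\xi$ is feasible. Its gain over the constant trajectory $k_*$ is

$$\varepsilon q_*(f'(k_*)-\lambda)\int_0^\ell e^{-\lambda t}\xi\,dt+O(\varepsilon^2).$$

If $\lambda\ne f'(k_*)$, this can be made positive. If $\lambda=f'(k_*)$, the gain is

$$\frac{\varepsilon^2q_*\ell}4\Big[\phi''(k_*)-\frac\theta{c_*}\Big(\frac{\lambda^2}4+\frac{\pi^2}{\ell^2}\Big)\Big]+o(\varepsilon^2),$$

which is positive for large $\ell$ and small $\varepsilon\neq0$. The gain of a fixed trajectory is continuous in $\lambda$. By compactness, there is $J>0$ such that, for all large $T$ and all $\lambda\in[\lambda_0,M]$,

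$$V\ge\omega(c_*)\frac{1-e^{-\lambda T}}\lambda+J.\tag{4.6}$$

*Step 2: choice of the discount rates.* Let $T=n$ be a large integer. By Lemma 4.6 and the intermediate value principle, there are $\lambda_n\in[\lambda_0,M]$ and a corresponding optimal trajectory $k_n$ with $q[k_n](0)=q_*$. Let $V_n$ be its value. By (4.5), $H(k_*,q_*)=\omega(c_*)$. So (3.3) and (4.6) give, for large $n$,

$$e^{-\lambda_nn}\,\omega(\phi(k_n(n)))=\omega(c_*)-\lambda_nV_n\le-\delta,\qquad\delta:=\lambda_0J/2.\tag{4.7}$$

By (2.1) and (A), $\phi(k_n(n))\ge\phi(k_*)e^{-\bar\alpha\sigma n}$. If $\theta\le1$, the left-hand side of (4.7) is therefore at least $-O(ne^{-\lambda_0n})$, a contradiction.

*Step 3: the case $\theta>1$.* Now $\omega<0$. Put $v_n=-V_n$. By (4.6), $0<v_n\le\bar v:=|\omega(c_*)|/\lambda_0$. For almost every $t\in[n-1,n]$,

$$c_n(t)\le\phi(k_n(t))\le\phi(e^\sigma k_n(n))\le e^{\bar\alpha\sigma}\phi(k_n(n)).$$

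So, by (4.7), the interval $[n-1,n]$ contributes at least $\delta':=\delta e^{-\bar\alpha\sigma(\theta-1)}$ to $v_n$. For $j>n$, the restriction of $k_j$ to $[0,n]$ is feasible in the $n$-th problem. Consequently,

$$v_n\le e^{n(\lambda_j-\lambda_n)_+}(v_j-\delta').\tag{4.8}$$

Divide the large integers into finitely many classes according to the integer part of $2v_n/\delta'$, and put $\eta=\delta'/(2\bar v)$. If $n<j$ belong to one class, then

$$v_j-\delta'\le v_n-\delta'/2\le e^{-\eta}v_n,$$

and (4.8) yields $\lambda_j-\lambda_n\ge\eta/n$. Sum this inequality over consecutive members of the class. As the $\lambda_n$ are bounded, $\sum1/n$ converges over each class. This contradicts the divergence of the harmonic series. ∎

**Lemma 4.8.** *The interval property implies (C).*

*Proof.* Let $\Delta(x,k)=(\phi(k)-\phi(x))/(k-x)$ for $0\le x<k$, and $\Delta(k,k)=\phi'(k)$. Put

$$m(k)=\min_{0\le\tau\le1}\Delta(\tau k,k).$$

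Then $0<m(k)\le\min\{\phi'(k),\phi(k)/k\}$. The functions $k\mapsto\Delta(\tau k,k)$ are locally Lipschitz, uniformly in $\tau$. For $\tau\le1/2$ this follows from $\tau\phi'(\tau k)\le\bar\alpha\phi(k)/k$, and for $\tau\ge1/2$ from $\phi\in C^2$. Hence $m$ is locally Lipschitz.

If $0<\sigma<m(k)$, then (4.4) holds at $k$. By Lemma 4.7 and continuity,

$$4(\phi(k)-\sigma k)\phi''(k)\le\theta(\phi'(k)-\sigma)^2\qquad\forall\sigma\in[0,m(k)].\tag{4.9}$$

We claim that $m=\min\{\phi',\phi/k\}$. Otherwise, the functions $D=\phi'-m$ and $g=\phi-km$ are both positive at some point $b$. Let $(a,b]$, with $a\ge0$, be the maximal interval ending at $b$ on which $D>0$.

Let $k\in(a,b)$ be a point of differentiability of $m$. The minimum defining $m(k)$ is attained at some $x=\tau k<k$, and $\Delta(x,\cdot)$ touches $m$ from above at $k$. So

$$m'(k)=\frac{D(k)}{k-x}\ge\frac{D(k)}k .$$

Therefore $g'=D-km'\le0$ a.e., and $g\ge g(b)$ on $(a,b]$. Taking $\sigma=m(k)$ in (4.9), we obtain

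$$D'\le\phi''\le\frac{\theta D^2}{4g(b)}\quad\text{a.e. on }(a,b).$$

Thus $1/D\le1/D(b)+\theta b/(4g(b))$ on $(a,b]$, so $D\ge d$ there for some $d>0$. By maximality, $a=0$. But then $m'\ge d/k$ a.e. on $(0,b)$, which contradicts $m>0$. The claim follows.

With $z=\sigma k/\phi$, inequality (4.9) now reads

$$4(1-z)\kappa\le\theta(\alpha-z)^2\qquad\forall z\in[0,\min\{\alpha,1\}].\tag{4.10}$$

Take $z=\alpha$ if $\alpha<1$, and let $z\uparrow1$ if $\alpha=1$. Take $z=2-\alpha$ if $1<\alpha\le2$, and $z=0$ if $\alpha>2$. In each case we get (C). ∎

The main result can now be stated.

**Theorem 4.9.** *Let $\phi$ satisfy (A), and let $\theta\ge0$.*

(i) *If (C) fails, then there are data for which (GP) has a local solution that is not global, and there are data for which it has at least two global solutions.*

(ii) *Suppose that (C) holds and, if $\theta>2$, that (E) holds. Then, for all data, the extremals, the local solutions and the global solutions of (GP) coincide. There is exactly one of them if $\theta>0$. The same is true for $\theta=0$ if $\phi'\le\sigma+\lambda$ everywhere, or if $\phi'(k)=\sigma+\lambda$ has at most one root.*

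(iii) *Fix $\sigma$ and $\lambda$. Whether or not (C) holds, the process $s\equiv0$, $k(t)=k_0e^{-\sigma t}$ is the unique local solution (hence the global one) for every $k_0$ and $T$ if and only if*

$$\int_0^\infty e^{-(\sigma+\lambda)t}\Big(\frac{\phi(k)}{\phi(ke^{-\sigma t})}\Big)^{\theta}\phi'(ke^{-\sigma t})\,dt\le1\qquad\forall k>0.\tag{4.11}$$

*Proof.* Assertion (i) follows from Lemmas 4.5 and 4.8.

By Lemmas 2.2 and 3.1, a global solution exists and every local solution is an extremal. So (ii) follows from Lemmas 4.1, 4.2 and 4.4.

To prove (iii), let $R(k,\tau)$ be the integral in (4.11) taken over $[0,\tau]$. If an extremal has $s=0$ a.e. on $[t,T]$, then $q\le\phi(k)^{-\theta}$ there, and (3.2) gives

$$q(t)\phi(k(t))^\theta=R(k(t),T-t).$$

If zero saving is a local solution for all $k_0$ and $T$, it follows that $R(k_0,T)\le1$ for all $k_0$ and $T$. This is (4.11).

Conversely, assume (4.11), and take any extremal. Let $(\tau,T]$ be the maximal interval of this form on which $q\phi(k)^\theta<1$. Then $s=0$ a.e. on it, and $q(\tau)\phi(k(\tau))^\theta=R(k(\tau),T-\tau)<1$. Hence $\tau=0$. So zero saving is the only possible extremal, and it must be the global solution. ∎

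**Corollary 4.10.** *Let $\theta>0$, let (A) hold, and suppose that $\alpha(\cdot)$ is nonincreasing. Then (GP) has exactly one local solution for all data if and only if $\alpha(0+)\le\alpha^*(\theta)$. In particular, this is always the case when $\theta\ge4$.*

*Proof.* Condition (E) is satisfied. If $\alpha(0+)\le\alpha^*(\theta)$, then $k\alpha'\le0\le\Phi(\alpha)$, so (C) holds. The converse implication is in Lemma 4.1. Now apply Theorem 4.9. ∎

For $\phi(k)=Ak^a/(1+Bk^a)$ with $A,B>0$, one has $\alpha(k)=a/(1+Bk^a)$. This gives the thresholds stated in the introduction.

**Example 4.11.** We show that, for every $\theta>2$, condition (E) cannot be omitted from Theorem 4.9(ii).

*The production function.* Since $\alpha^*(\theta)>\theta$, we can choose $1<a<b<\alpha^*(\theta)$ with $b-1>(\theta-1)a$. The function $\Phi$ is positive on $[a,b]$. So there is a smooth function $\alpha(\cdot)$ satisfying (4.1) that equals $a$ on $(0,1]$, increases slowly to the value $b$ at some point $k_s$, and then decreases to $1/2$ and stays there. The function $\phi(k)=\exp\int_1^k\alpha(x)x^{-1}dx$ satisfies (A) and (C).

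Take $\lambda=0$ and $\sigma=\phi(k_s)/k_s$. Then $f<0$ on $(0,k_s)$, $f(k_s)=0$ and $f'(k_s)=\sigma(b-1)$. Fix $U=[k_s-r,k_s+r]$ so small that $0<\gamma_1\le f'\le\gamma_2$ on $U$, with

$$\frac{\theta+1}{\gamma_1}-\frac2{\gamma_2}<\frac1{\sigma a}.\tag{4.12}$$

*Two extremals.* For small $\varepsilon>0$, let $k_0\in U$ satisfy $f(k_0)=\varepsilon^2$, and put $\Lambda=\ln(1/\varepsilon)$. The function $H(k_0,\cdot)$ attains its minimum $\omega(\varepsilon^2)$ only at $x_1=\varepsilon^{-2\theta}$. Let $x_2>x_1$ satisfy $H(k_0,x_2)=\omega(\varepsilon)$. Follow (4.3) from $(k_0,x_i)$, and let $T_i$ be the first time at which $q=0$. Along this solution $H=\omega(\eta_i)$, where $\eta_1=\varepsilon^2$ and $\eta_2=\varepsilon$. Since $H\ge\omega(f(k))$ whenever $f(k)>0$, we have $f(k)\le\eta_i$ throughout.

While $k\in U$ and $c<\phi(k)$,

$$\theta\dot c=f'(k)c,\qquad(\theta-1)f(k)=\theta c-c^\theta\eta_i^{1-\theta}.$$

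The second relation gives $c^\theta=O(\eta_i^{\theta-1})$, so the inequality $c<\phi(k)$ persists while $k\in U$. Initially $c$ lies between $(1-1/\theta)\varepsilon^2$ and $\varepsilon^2$, and it grows exponentially. So $k$ leaves $U$, necessarily at the left end, where $c^\theta$ is of the exact order $\eta_i^{\theta-1}$. Up to that moment, $\int f'(k)\,dt$ equals $2\Lambda+O(1)$ for $i=1$ and $(\theta+1)\Lambda+O(1)$ for $i=2$.

Afterwards $-\sigma k\le\dot k\le f(k)<0$, and $f(k)/k\to-\sigma$ as $k\to0$. In this stage $H<\omega(\phi(k))$ while $q>0$, with equality when $q=0$. So $q$ vanishes exactly when $k=\eta_i^{1/a}$, and the stage lasts $(1+o(1))\ln(1/\eta_i)/(\sigma a)$. By (4.12), for small $\varepsilon$,

$$T_1\ge\Big(\frac2{\gamma_2}+\frac2{\sigma a}+o(1)\Big)\Lambda>\Big(\frac{\theta+1}{\gamma_1}+\frac1{\sigma a}+o(1)\Big)\Lambda\ge T_2 .$$

*Failure of the interval property.* Fix such an $\varepsilon<f(k_s+r)$, and suppose that the interval property holds. One can have $x_i\in Q$ only for $T=T_i$. For small $T$ the set $Q$ lies below $x_1$, so it does for all $T<T_1$. Since $T_2<T_1$, it then lies below $x_2$ for all $T>T_2$.

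If $x_1\le q(0)<x_2$, then $H\le\omega(\varepsilon)$, so $f(k)\le\varepsilon$ along the trajectory. If $q(0)<x_1$, then $\dot k(0)<0$ and $H>\omega(\varepsilon^2)$. As $\dot k$ can vanish only where $H=\omega(f(k))$, the trajectory is decreasing, and again $f(k)\le\varepsilon$. In both cases $\int_0^Tc\,dt\le\varepsilon T+k_0$, and Jensen's inequality gives $V\le T\omega(\varepsilon+k_0/T)$.

However, moving to $k_s+r$ with $c=f(k)/2$ and then staying there yields the value $T\omega(f(k_s+r))+O(1)$. For large $T$ this is a contradiction. By Lemma 4.5, both pathologies of Theorem 4.9(i) occur for this $\phi$.

We close with two remarks on the meaning of the theorem.

**Remark 4.12.** For $\phi(k)=Ak$, condition (4.11) is the inequality $A\le\lambda+(1-\theta)\sigma$. With $\theta=0$, Theorem 4.9(iii) thus gives [11, Theorem 4.12] and the boundary case settled in [10]. In general, (4.11) says that the discounted return on an additional unit of capital never exceeds its cost in present consumption. It extends the notion of a weak economy from [11] to every production function satisfying (A).

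**Remark 4.13.** Let $\theta>0$. At a steady state with $f'(k)=\lambda$ and $c=f(k)>0$, the linearization of (4.3) has real eigenvalues exactly when $4f\phi''\le\theta f'^2$. Minimizing over $z$ shows that (C) is equivalent to (4.10). So (C) says that no choice of $\sigma$ and $\lambda$ produces an oscillatory steady state. That oscillation signals indifference points is familiar from infinite horizon models [7, 14, 15]. Theorem 4.9 shows that, for $\theta\le2$ or under (E), this local test decides the uniqueness question for the whole family of finite horizon problems. For $\theta>2$ without (E), the test is necessary but not sufficient, and an exact criterion remains open.
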